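\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\qed}{\hfill$\diamond$\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}

\begin{document}
\title{Cyclic polymorphisms and few subpowers tests:\\ one round or linearly many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider negation-free programs for constraint satisfaction problems (CSPs) that alternate between consistency checking (Datalog) and rounds of simultaneous tests. A test is an instance of a CSP with a Maltsev polymorphism or, more generally, a cube polymorphism. How many rounds are needed? We prove that every idempotent cyclic operation $\phi$ on a finite set falls into one of two cases, and that a decidable term condition tells which. Either every finite template with polymorphism $\phi$ is solved by a consistency check and a single test, or some such template needs a linear number of rounds, for any fixed bounds on the number of Datalog variables and on the cube dimension. The second case occurs on three elements. Consequently, some digraph with a weak near unanimity polymorphism has a homomorphism problem with no Datalog reduction to any Maltsev or few subpowers CSP.
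\end{abstract}

\section{Introduction}

For relational structures $\cG$ and $\cH$, write $\cG\to\cH$ if some map sends every tuple of every relation of $\cG$ into the corresponding relation of $\cH$. The problem $\CSP(\cH)$ asks whether a given $\cG$ satisfies $\cG\to\cH$; for a digraph $H$ it is denoted by $\mathrm{HOM}(H)$. A \emph{polymorphism} of the template $\cH$ is a homomorphism from a power of $\cH$ to $\cH$. Bulatov \cite{Bul} and Zhuk \cite{Zhuk} settled the conjecture of Feder and Vardi \cite{FV} by proving that $\CSP(\cH)$ is in P for every finite $\cH$ with a weak near unanimity (weak NU) polymorphism.

An operation $\phi$ of arity at least two is \emph{cyclic} if $\phi(x_1,\dots,x_p)=\phi(x_2,\dots,x_p,x_1)$, and \emph{idempotent} if $\phi(x,\dots,x)=x$. Idempotent cyclic operations are weak NU operations, and every idempotent weak NU operation on a finite set generates one \cite{BKcyc}.

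Two older algorithms cover special cases. One is consistency checking \cite{BKbw}. The other handles templates with a Maltsev polymorphism \cite{BD}, and more generally those with a cube polymorphism, which are said to have few subpowers \cite{BIMMVW,IMMVW}. Feder, Kinne, Murali and Rafiey \cite{FKMR} proposed to solve the general case by combining the two. After a consistency check, the given polymorphism $\phi$ is used to shrink the lists of possible values: $a$ is given up in exchange for $\phi(b,\dots,b,a)$. What remains is meant to be a Maltsev instance. Willard \cite{Wil} showed that the exchange, as made in the first version of this plan, can destroy all solutions. The version in \cite{FKMR} therefore precedes it by recursive tests, which end in calls to a Maltsev algorithm.

This suggests a question. \emph{For which $\phi$ does a consistency check followed by one call to a Maltsev or few subpowers algorithm suffice? For the other $\phi$, how many successive rounds of such tests are needed?} We answer it for cyclic $\phi$, with few subpowers tests allowed.

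We count rounds in the following model, defined precisely in Section~\ref{sec:def}. A \emph{$(k,d,r)$-program} alternates between Datalog with $k$ variables and $r$ rounds of tests. A round makes any number of tests simultaneously. Each test asks whether a structure defined from the relations computed so far fails to map to a template with a $d$-cube polymorphism. That template may be infinite, and $d=2$ is the Maltsev case. There is no negation. By a \emph{term} we mean an expression built from variables and the symbol $\phi$.

\begin{dfn}
Terms $u(z,x_1,x_2,x_3)$ and $v(z,x_1,\dots,x_4)$ are \emph{exchange terms} for $\phi$ if some $x_i$ occurs in $u$, some $x_i$ occurs in $v$, and the following identities hold:
\begin{align*}
&u(z,y,x,x)=u(z,x,y,x)=u(z,x,x,y)\\
&\qquad=v(z,y,x,x,x)=v(z,x,y,x,x)=v(z,x,x,y,x)=v(z,x,x,x,y).
\end{align*}
\end{dfn}

Occurrence is syntactic. For example, $x$ occurs in $\phi(z,x,x)$ even when $\phi$ is addition modulo~$2$. The existence of exchange terms is decidable (see Lemma~\ref{lem:free}). Our main result is the following dichotomy.

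\begin{theorem}\label{thm:main}
Let $\phi$ be an idempotent cyclic operation on a finite set $A$.
\begin{enumerate}
\item[(a)] Suppose $\phi$ has exchange terms. Then for every structure $\cH$ on $A$ with polymorphism $\phi$ there is a finite structure $\cB$ with a cube polymorphism such that $\CSP(\cH)$ is decided by a consistency check followed by a single query to $\CSP(\cB)$.
\item[(b)] Suppose $\phi$ has no exchange terms. Then some structure $\cH$ on $A$ with polymorphism $\phi$ has the following property. For all $k,d$ there is a constant $c$ such that, for every $r$, every $(k,d,r)$-program errs on an instance of $\CSP(\cH)$ of size at most $c(r+1)$.
\end{enumerate}
\end{theorem}

For semilattice-block-Maltsev operations, the structure $\cB$ in (a) can be taken to be Maltsev (Corollary~\ref{cor:smb}). Willard's operation falls under (b), and for it the lower bound allows $k$ and $d$ to grow polynomially.

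\begin{theorem}\label{thm:three}
There is a three-element structure $\cW$ with an idempotent ternary cyclic polymorphism such that every $(k,d,r)$-program errs on an instance of $\CSP(\cW)$ of size $O(d^2k^3(r+1))$. The same holds for $\mathrm{HOM}(H)$, for some digraph $H$ with a ternary weak NU polymorphism.
\end{theorem}

\paragraph{Earlier work}
Dalmau and Opr\v{s}al \cite{DO} made a conjecture implying that every finite template with a weak NU polymorphism has a Datalog reduction to linear equations over $\mathbb Z$. Lichter and Pago \cite{LP} refuted it. Their templates are themselves Maltsev, so a single test in our sense solves them. A Datalog reduction is a program with one test. Thus Theorem~\ref{thm:three} excludes every target with a cube polymorphism, including coset problems over arbitrary groups, and it also excludes any sublinear number of adaptive rounds.

In the other direction, Zhuk \cite[Theorem 1.1]{ZhukU} recently proved that the following procedure solves every finite template on $A$ with a weak NU polymorphism. Fix a value of a variable, enforce arc consistency, and solve the affine relaxation of level $\lfloor|A|/2\rfloor$ modulo each prime up to $|A|$. Delete the value if this fails, and repeat until nothing changes. If all values are tried simultaneously, one pass is one round with $d=2$ and constant $k$, and there are at most $|A|n+1$ passes on $n$ variables. Hence the linear bound in Theorem~\ref{thm:main}(b) is optimal. Conversely, a linear number of simultaneous passes is necessary, even at a higher fixed level and with arbitrary Maltsev problems in place of linear equations.

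\paragraph{High level view}
For (a), we use exchange terms to show that exchanging values coherently at all variables is a problem of bounded width. Hence every consistent instance retracts onto one with a cube polymorphism. Finding retractions through an auxiliary instance is an idea of Mar\'oti \cite{Mar}. We also use the symmetry of iterated cyclic terms, as in \cite{BBBKZ}, and free structures, as in \cite{BBKO,DO}.

For (b), we obtain a contradiction that consistency checking cannot see and whose constraints can be switched on by other variables. We stack copies of it in layers and show that one round of tests gets through at most $k+1$ layers. Tests are fooled by a version of inclusion--exclusion that needs only a cube operation. Its linear model is the degree lower bound for pebbling formulas \cite{BCIP}. Using closure under an operation to limit a logical quantifier is in the spirit of \cite{DH}.

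\subsection{Scope of the results}
The lower bounds are unconditional, but they concern only the negation-free programs defined below. The pseudocode of \cite{FKMR} updates its lists sequentially and is not such a program; we neither use nor refute its theorems. Theorem~\ref{thm:main} classifies operations, not individual templates. We do not know whether, in case (a), boundedly many rounds of Maltsev tests always suffice.

\section{Necessary Definitions}\label{sec:def}

Structures are nonempty and have finitely many relations. They are finite unless they serve as the target of a test. The \emph{size} of a structure is its number of elements plus its number of tuples. We write $G,X,S,\dots$ for the universes of $\cG,\cX,\cS,\dots$, and $[n]=\{1,\dots,n\}$.

\begin{dfn}[Strategy]
A \emph{$k$-strategy} from $\cG$ to $\cH$ is a nonempty family of partial homomorphisms with at most $k$ elements in their domains. It must be closed under restriction, and every member defined on fewer than $k$ elements must extend within the family to any further element.
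\end{dfn}

If a $k$-strategy exists, there is a largest one, and it is closed under pointwise application of polymorphisms of $\cH$. For a tuple $\bar x$ of length at most $k$, the \emph{list} $L(\bar x)$ is the set of images of $\bar x$ under members of the largest strategy. If there is no strategy, all lists are empty. The relations $\{\bar x: L(\bar x)\subseteq U\}$, for all sets $U$ of tuples of $\cH$, are computed by a Datalog program with $k$ variables \cite{FV,KV}. This is the \emph{consistency check}.

Operations $u,v$ of arities $3$ and $4$, not necessarily idempotent, form a \emph{linked pair} if
\[u(y,x,x)=u(x,y,x)=u(x,x,y)=v(y,x,x,x)=\dots=v(x,x,x,y).\]
The next statement is the bounded width theorem, applied to the core of $\cS$.

\begin{theorem}[\cite{LZ,BKbw,KKVW,Barto}]\label{thm:bw}
Let $\cS$ have relations of arity at most $q$. If $\cS$ has a linked pair of polymorphisms, then every structure with a $\max(3,q)$-strategy to $\cS$ has a homomorphism to $\cS$. Otherwise, for every $K$, some structure has a $K$-strategy but no homomorphism to $\cS$.
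\end{theorem}

\begin{dfn}[Cube operation]
Let $d\ge2$. A \emph{$d$-cube operation} $t$ has arguments indexed by the nonempty sets $E\subseteq[d]$ and satisfies one identity for each $i\in[d]$: if the arguments with $i\in E$ all equal $x$ and the others all equal $y$, then $t$ returns $y$.
\end{dfn}

A \emph{blocker} of an algebra is a pair of subalgebras $\emptyset\ne C\subsetneq D$ such that every term operation $f$ has a position for which $f(D,\dots,D,C,D,\dots,D)\subseteq C$.

\begin{theorem}[\cite{MMM}]\label{thm:block}
A finite idempotent algebra has a cube term if and only if it has no blocker.
\end{theorem}

It follows that finitely many finite idempotent algebras of one signature, each with a cube term, have a common cube term. Indeed, let $(C,D)$ be a blocker in a product of two algebras. If the first projections of $C$ and $D$ differ, they form a blocker. Otherwise the fibres of $C$ and $D$ over some point differ, and they form a blocker.

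\begin{dfn}[Program]
A program successively adds relations to its input $\cX$, in two ways.
\begin{itemize}
\item A \emph{Datalog stage} adds the least relations closed under finitely many rules $P_0(\bar x_0)\leftarrow P_1(\bar x_1),\dots,P_j(\bar x_j)$. Bodies may use equality and earlier relations, but not negation.
\item A \emph{test} is given by a possibly infinite structure $\cB$, a finite set $T$ of tags, and integers $\ell,m\ge0$. For each relation $R$ of $\cB$, of arity $j\geq1$, and each $\tau\in T^j$, it also names an earlier relation $P_{R,\tau}$ of arity $\ell+jm$. For $\bar p\in X^\ell$, let $\cX_{\bar p}$ be the structure on $T\times X^m$ in which
\[((\tau_1,\bar x_1),\dots,(\tau_j,\bar x_j))\in R\iff(\bar p,\bar x_1,\dots,\bar x_j)\in P_{R,\tau}.\]
The test adds the relation $\{\bar p:\cX_{\bar p}\not\to\cB\}$.
\end{itemize}
A \emph{round} is a finite set of tests, none of which uses the output of another. A \emph{$(k,d,r)$-program} consists of $r+1$ Datalog stages separated by $r$ rounds. Its rules have at most $k$ variables, all relations on $X$ have arity at most $k$, and every $\cB$ has a $d$-cube polymorphism. It rejects $\cX$ if a designated nullary relation holds at the end, and accepts otherwise.
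\end{dfn}

\paragraph{Notation}
For an element $a$ and a nonempty subset $U$ of a power of $(A,\phi)$, let $\langle a;U\rangle$ be the set of values $g(a,b_1,\dots,b_n)$, where $b_1,\dots,b_n\in U$ and $g(z,x_1,\dots,x_n)$ is a term in which some $x_i$ occurs. This set contains $U$, and $\langle a;U\rangle\cup\{a\}$ is the subalgebra generated by $U\cup\{a\}$. We write $\langle a;b\rangle$ when $U=\{b\}$.

\section{Algorithm}\label{sec:alg}

Let $\phi$ have exchange terms and be a polymorphism of a structure $\cH$ on $A$. Let $q$ bound the arities of $\cH$, and put $k=\max(3,q)+1$. The \emph{scopes} of an input $\cG$ are the tuples in its relations, together with all tuples of length one.

Let $d$ be the number provided by Lemma~\ref{lem:retract}. Consider the variety generated by all algebras $(A',t)$, where $\emptyset\ne A'\subseteq A$ and $t$ is a $d$-cube operation on $A'$. Its free algebra $B$ on the generating set $A$ is finite. For $U\subseteq A^j$ with $1\le j\le q$, let $[U]$ be the subalgebra of $B^j$ generated by $U$; in particular $[\emptyset]=\emptyset$. Let $\cB$ be the structure on $B$ with all these relations. It has a $d$-cube polymorphism and does not depend on the input.

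\begin{algorithm}[ht]
\caption{Deciding $\cG\to\cH$ with one test}\label{alg}
\begin{algorithmic}[1]
\State Compute the lists $L$ of the largest $k$-strategy from $\cG$ to $\cH$
\State Let $\cG'$ have universe $G$, the signature of $\cB$, and empty relations
\ForAll{scopes $\bar x$ and sets $U\supseteq L(\bar x)$}
\State put $\bar x$ into the relation $[U]$ of $\cG'$
\EndFor
\State \textbf{return} whether $\cG'\to\cB$
\end{algorithmic}
\end{algorithm}

\subsection{Examples}\label{sec:ex}

Suppose $(A,\phi)$ has a congruence whose quotient has a cube term, and terms $u_0,v_0$ that form a linked pair on every block. This includes bounded width, few subpowers, and the ``Maltsev on top'' algebras of \cite{Mar}. One of the cube identities gives a term $g(z,x)$ in which $x$ occurs and whose value always lies in the block of $z$. Substituting $g(z,x_i)$ for the $i$-th variable of $u_0$ and $v_0$ yields exchange terms. So Algorithm~\ref{alg} applies.

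Now let $A=\{0,1,*\}$. Willard's operation \cite{Wil} is $x+y+z \bmod 2$ on $\{0,1\}$, and it sends $(*,*,*)$ to $*$. On any other triple it returns the unique entry from $\{0,1\}$ that cyclically follows a $*$. The structure $\cW$ of Theorem~\ref{thm:three} has the unary relations $\{*\}$ and $\{0,1\}$ and, for $c=0,1$, the relation
\[\{(p,*,*,*):p\in A\}\ \cup\ \{0,1\}^4\ \cup\ \{(*,x,y,z):x,y,z\in\{0,1\},\ x+y+z\equiv c \bmod 2\}.\]
Thus the value $p=*$ switches an equation on.

\section{Proof of Theorem \ref{thm:main}(a)}

We keep the notation of Section~\ref{sec:alg}.

\subsection{Exchanging values}

Assume that $\cG$ has a $k$-strategy to $\cH$. Every list is then a nonempty subalgebra of a power of $(A,\phi)$. A \emph{list endomorphism} is a family of maps $e_x:L(x)\to L(x)$ that, applied coordinatewise, sends $L(\bar x)$ into itself for every scope $\bar x$. The next lemma plays the role of the exchange step in \cite{FKMR}.

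\begin{lemma}\label{lem:exch}
For every $y\in G$ and $b\in L(y)$ there is a list endomorphism $e'$ such that $e'_y(a)\in\langle a;b\rangle$ for all $a\in L(y)$.
\end{lemma}

\pf Consider the maps $s$ on at most $k-1$ elements for which $s\cup\{y\mapsto b\}$ is in the largest $k$-strategy. They form a $(k-1)$-strategy $\mathsf F_b$. Let $L_b(\bar x)\subseteq L(\bar x)$ be the set of images of $\bar x$ under its members. Then $L_b(y)=\{b\}$.

Define structures $\cE$ and $\cS$ on the sets
\[E=\{(x,a):a\in L(x)\},\qquad S=\{(x,a,c):(x,a)\in E,\ c\in\langle a;L_b(x)\rangle\}.\]
They have one relation for each scope $\bar x$ and each $\bar a\in L(\bar x)$. In $\cE$ it consists of the single tuple $((x_i,a_i))_i$. In $\cS$ it consists of the tuples $((x_i,a_i,c_i))_i$ with $\bar c\in\langle\bar a;L_b(\bar x)\rangle$.

Let $u,v$ be exchange terms, and order $E$ linearly. We define operations of arities $3$ and $4$ on $S$. If all arguments begin with the same pair $(x,a)$, keep that pair and apply $u(a,\cdot,\cdot,\cdot)$, respectively $v(a,\cdot,\cdot,\cdot,\cdot)$, to the third components. Otherwise return the first argument whose pair is largest. These operations form a linked pair. On the tuples of one relation only the first case arises. The set $\langle\bar a;L_b(\bar x)\rangle$ is closed under $u(\bar a,\dots)$ and $v(\bar a,\dots)$, because some $x_i$ occurs in each term. So both operations are polymorphisms of $\cS$.

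The maps $(x,a)\mapsto(x,a,s(x))$ with $s\in\mathsf F_b$, restricted to sets of at most $k-1$ elements, form a $(k-1)$-strategy from $\cE$ to $\cS$. Theorem~\ref{thm:bw} gives a homomorphism. The scopes of length one force it to have the form $(x,a)\mapsto(x,a,e'_x(a))$. Since $\langle\bar a;L_b(\bar x)\rangle\subseteq L(\bar x)$, the family $e'$ is as required. \qed

\subsection{Retraction and correctness}

Say that the lists \emph{fold to dimension $d$} if there are sets $L'(x)\subseteq L(x)$, a list endomorphism $e$ with $e_x(L(x))\subseteq L'(x)$, and $d$-cube operations $t_x$ on $L'(x)$ that together preserve
\[L'(\bar x):=L(\bar x)\cap\textstyle\prod_iL'(x_i)\]
for every scope $\bar x$. As with the list polymorphisms of \cite{FKMR}, the operation may vary with $x$.

\begin{lemma}\label{lem:retract}
There is a number $d$, depending only on $\phi$, such that the lists of every $\cG$ with a $k$-strategy fold to dimension $d$.
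\end{lemma}

\pf Choose a list endomorphism $e$ minimizing $\sum_x|e_x(L(x))|$. After passing to a power we have $e\circ e=e$. Put $L'(x)=e_x(L(x))$. Let $\mathbf A_x$ be the algebra on $L'(x)$ with one basic operation $e_x\circ f$ for each term $f$. These algebras are idempotent, and $L'(\bar x)$ is a subalgebra of $\prod_i\mathbf A_{x_i}$.

Suppose some $\mathbf A_y$ has a blocker $(C,D)$. Let $\phi_n$ be the term given by the complete tree of depth $n$ with distinct variables at its leaves. Rotating the subtrees at a node does not change the operation $\phi_n$, and these rotations act transitively on the leaves. The blocker property holds for $e_y\circ\phi_n$ in one position, and therefore in every position. By idempotence, every term equals some $\phi_n$ with variables identified, with exactly the same variables occurring. Hence
\[e_y(\langle a;b\rangle)\subseteq C\qquad\text{for all }a\in D,\ b\in C.\]
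Fix $b\in C$ and take $e'$ from Lemma~\ref{lem:exch}. Then $e_y\circ e'_y$ maps $D$ into its proper subset $C$, so it is not injective on $L'(y)$. The list endomorphism $e\circ e'\circ e$ contradicts the choice of $e$.

By Theorem~\ref{thm:block}, every $\mathbf A_x$ has a cube term. The algebra $\mathbf A_x$ is determined by $L(x)$ and $e_x$, so only finitely many such algebras arise over all $\cH$ and $\cG$. Their common cube term provides $d$ and the operations $t_x$. \qed

\begin{lemma}\label{lem:correct}
If the lists of every $\cG$ with a $k$-strategy fold to dimension $d$, then Algorithm~\ref{alg} with this $d$ is correct.
\end{lemma}

\pf A homomorphism $\cG\to\cH$ sends each scope $\bar x$ into $L(\bar x)$. Viewed as a map to the generators of $B$, it is a homomorphism $\cG'\to\cB$.

Conversely, let $g:\cG'\to\cB$. The lists are nonempty because $[\emptyset]=\emptyset$, so they fold. By freeness, for each $x$ there is a homomorphism of algebras $\pi_x:B\to(L'(x),t_x)$ sending each generator $a\in L(x)$ to $e_x(a)$. For a scope $\bar x$, the product of the maps $\pi_{x_i}$ sends $L(\bar x)$ into the subalgebra $L'(\bar x)$. It therefore also sends $g(\bar x)\in[L(\bar x)]$ into $L'(\bar x)$. Thus $x\mapsto\pi_x(g(x))$ is a homomorphism $\cG\to\cH$. \qed

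This proves Theorem~\ref{thm:main}(a). The retraction is needed only in the proof; the algorithm never computes it.

\begin{cor}\label{cor:smb}
Suppose in addition that $(A,\phi)$ has a congruence such that $\phi$ acts on the quotient as the meet of its arguments in a semilattice, and some term is Maltsev on every block. Then Algorithm~\ref{alg} is correct with $d=2$.
\end{cor}

\pf Let $L'(x)$ be the intersection of $L(x)$ with the lowest block that it meets. For each $y$, Lemma~\ref{lem:exch} with $b\in L'(y)$ gives a list endomorphism sending $L(y)$ into $L'(y)$. Combine all of these pointwise by a term in which each occurs. The resulting list endomorphism sends every $L(x)$ into $L'(x)$. The Maltsev term supplies the operations $t_x$. \qed

\section{Proofs of Theorems \ref{thm:main}(b) and \ref{thm:three}}

\subsection{A template with switches}

Given a structure $\cS$ and a new element $*$, define $\cS^*$ on $S\cup\{*\}$. It has the unary relations $\{*\}$ and $S$ and, for each $j$-ary relation $R$ of $\cS$, the relation
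\[\widehat R=\{(p,*,\dots,*):p\in S\cup\{*\}\}\ \cup\ S^{j+1}\ \cup\ (\{*\}\times R).\]
For example, $\cW=\cS^*$ when $\cS$ consists of the two equations $x+y+z=c$ over $\mathbb Z_2$.

\begin{lemma}\label{lem:free}
It is decidable whether $\phi$ has exchange terms. If it has none, there is a structure $\cS$ with no linked pair of polymorphisms such that the universe of $\cS^*$ is a subalgebra of a finite power of $(A,\phi)$ and $\phi$ is a polymorphism of $\cS^*$.
\end{lemma}

\pf Let $z,x,y\in A^{A^3}$ be the three projections, and put $S=\langle z;\{x,y\}\rangle$. For $j=3,4$, let $U_j$ consist of the $j$-tuples with one entry $y$ and all other entries $x$. Put $R_j=\langle(z,\dots,z);U_j\rangle\subseteq S^j$. By definition, exchange terms exist exactly when some $g$ satisfies $(g,g,g)\in R_3$ and $(g,g,g,g)\in R_4$. This is a condition on computable finite sets.

Suppose it fails, and let $\cS=(S;R_3,R_4)$. A linked pair of polymorphisms, applied to the tuples of $U_3$ and of $U_4$, would produce such a $g$. So there is no linked pair. Also $z\notin S$. Otherwise $f(z,x,y)=z$ for a term $f$ in which $x$ or $y$ occurs, and $f(z,x_1,x_2)$ would serve as both exchange terms.

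Put $*=z$. On the subalgebra $S\cup\{*\}$, the operation $\phi$ returns $*$ exactly when all its arguments are $*$. So it preserves $\{*\}$, $S$ and $S^j\cup\{(*,\dots,*)\}$. It also preserves the subalgebra $R_j\cup\{(*,\dots,*)\}$. Now apply $\phi$ to tuples of $\widehat{R_j}$. If the first coordinate of the result is $*$, then all first coordinates were $*$, and the rest of the result lies in $R_j\cup\{(*,\dots,*)\}$. Otherwise the rest lies in $S^j\cup\{(*,\dots,*)\}$. In both cases the result is in $\widehat{R_j}$. \qed

\subsection{Inclusion--exclusion with a cube operation}

Let $\Omega$ be a finite set and $M\subseteq\Omega$. A family $x=(x_I)_{I\subseteq\Omega}$ is \emph{$M$-determined} if $x_I=x_{I\cap M}$ for all $I$.

\begin{lemma}\label{lem:cube}
Let $\cB$ have a $d$-cube polymorphism $t$, and let $|\Omega|>(d-1)k$. Then $\cB$ has a polymorphism $c$, with arguments indexed by the nonempty subsets of $\Omega$, such that $c((x_I)_{I\ne\emptyset})=x_\emptyset$ whenever $x$ is $M$-determined for some $M$ with $|M|\le k$.
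\end{lemma}

\pf Say that $c$ \emph{recovers} $M$ if the equation holds for all $M$-determined families. We show, by induction on its cardinality, that any collection of sets of size at most $k$ is recovered by one polymorphism. If there are fewer than $d$ sets, choose $i\in\Omega$ outside their union and let $c$ be the projection onto $x_{\{i\}}$.

Otherwise choose distinct members $M_1,\dots,M_d$, and let $c_i$ recover all members except possibly $M_i$. Define operators on families by
\[(T_ix)_I=c_i\big((x_{I\cup I'})_{I'\ne\emptyset}\big).\]
Each $T_i$ takes $M$-determined families to $M$-determined families, and it fixes them if $c_i$ recovers $M$. For nonempty $E\subseteq[d]$, let $T_E$ be the composition of the $T_i$ with $i\in E$, in any order. Put
\[c(x)=t\Big(\big((T_Ex)_\emptyset\big)_{E\ne\emptyset}\Big).\]
This is a composition of polymorphisms, and it does not use $x_\emptyset$.

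Let $M$ be in the collection and let $x$ be $M$-determined. There is an index $i$ such that every $c_j$ with $j\ne i$ recovers $M$. Then $T_Ex=T_ix$ if $i\in E$, and $T_Ex=x$ otherwise. The $i$-th cube identity gives $c(x)=x_\emptyset$. \qed

\subsection{The layered instance}

\begin{lemma}\label{lem:lower}
Let $\cS$ have relations of arity at most $q$, and put $K=qdk$. Suppose a structure $\cJ$ of size $N$ has a $K$-strategy but no homomorphism to $\cS$. Then for every $r$ there is a structure $\cX\not\to\cS^*$ of size $O(kN^2(r+1))$ such that every $(k,d,r)$-program that rejects $\cX$ also rejects $\cS^*$ itself.
\end{lemma}

\pf Delete constraints (tuples) from $\cJ$ until every proper subset of its constraints is satisfiable, and then delete isolated elements. Now $\cJ$ is connected and still has a $K$-strategy. Call its constraints $C_1,\dots,C_w$. Any $dk$ constraints involve at most $K$ elements and so are satisfiable. Hence $w>dk$.

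For $Z\subseteq[w]$, let $\cJ_Z$ be $\cJ$ without the constraints $C_i$, $i\in Z$. Let $\mathsf F_Z$ be the largest $K$-strategy from $\cJ_Z$ to $\cS$. It contains every restriction of a homomorphism $\cJ_Z\to\cS$ to at most $K$ elements. For $Z\ne\emptyset$, fix such a homomorphism $\sigma_Z$. Let $\sigma_\emptyset:J\to S$ be an arbitrary map.

\paragraph{The instance} Put $\Delta=1+r(k+1)$ and fix $o\in J$. The elements of $\cX$ are the triples $(j,i,v)$ with $0\le j\le\Delta$, $i\in[w]$ and $v\in J$. Those with a given $j$ form \emph{layer} $j$. Those with given $j$ and $i$ form the \emph{gate} $(j,i)$, which we identify with $J$. Constrain the elements of layer $0$ to $\{*\}$ and those of layer $\Delta$ to $S$. For all $j\ge1$ and $i,i'\in[w]$, where $C_{i'}=R(v_1,\dots,v_m)$, add the constraint
\begin{equation}\label{eq:con}
\widehat R\big((j-1,i',o),(j,i,v_1),\dots,(j,i,v_m)\big).
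\end{equation}
The size of $\cX$ is as stated.

Suppose a homomorphism to $\cS^*$ sends layer $j-1$ to $*$. As $\cJ$ is connected, its restriction to a gate of layer $j$ is either constantly $*$ or a homomorphism $\cJ\to\cS$. The latter is impossible. By induction layer $\Delta$ is sent to $*$, a contradiction. So $\cX\not\to\cS^*$.

\paragraph{The strategies} Let $1\le h\le\Delta$. A \emph{pattern of height $h$} is a sequence $Z_0,\dots,Z_\Delta$ of subsets of $[w]$ with $Z_j=\emptyset$ for $j<h$ and $Z_\Delta=[w]$. Let $\mathsf P_h$ consist of the partial maps $s:X\to S\cup\{*\}$, defined on at most $k$ elements, for which some pattern of height $h$ satisfies the following at every gate $(j,i)$:
\begin{itemize}
\item if $i\notin Z_j$, then all values of $s$ on the gate are $*$;
\item if $i\in Z_j$, then the restriction of $s$ to the gate belongs to $\mathsf F_{Z_{j-1}}$.
\end{itemize}
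Such an $s$ satisfies the unary constraints. It also satisfies (\ref{eq:con}) whenever it is defined on the whole tuple. Indeed, if $i\notin Z_j$, the last $m$ values are $*$. If $i\in Z_j$ and $i'\in Z_{j-1}$, all values are in $S$. If $i\in Z_j$ and $i'\notin Z_{j-1}$, the last $m$ values form a tuple of $R$. Restrictions and extensions can be made gate by gate with the same pattern. So $\mathsf P_h$ is a $k$-strategy from $\cX$ to $\cS^*$. Moreover $\mathsf P_1\supseteq\dots\supseteq\mathsf P_\Delta$.

Run the program on both $\cX$ and $\cS^*$. Say that $\mathsf P_h$ \emph{respects} a relation $P$ if $\bar x\in P^{\cX}$ implies $s(\bar x)\in P^{\cS^*}$ for every $s\in\mathsf P_h$ defined on $\bar x$.

\begin{claim}\label{cl:datalog}
If $\mathsf P_h$ respects all relations before a Datalog stage, it does so afterwards.
\end{claim}

\pf Use induction on the derivation of a fact $P(\bar x)$ in $\cX$. The last rule application involves at most $k$ elements. Restrict $s$ to $\bar x$ and extend it within $\mathsf P_h$ to these elements. The image of the body holds in $\cS^*$, and hence so does $P(s(\bar x))$. \qed

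\begin{claim}\label{cl:test}
Let $h'=h+k+1\le\Delta$. If $\mathsf P_h$ respects all relations used by a test, then $\mathsf P_{h'}$ respects its output.
\end{claim}

\pf Let $\cB$ be the target of the test. Let $s\in\mathsf P_{h'}$ be defined exactly on the entries of $\bar p$, with pattern $(Z_j)$. Given a homomorphism $g:\cS^*_{s(\bar p)}\to\cB$, we must find a homomorphism $\cX_{\bar p}\to\cB$.

Let $\Omega$ be the set of $i\in[w]$ such that no gate $(j,i)$ contains an entry of $\bar p$. Then $|\Omega|\ge w-k>(d-1)k$. Take $c$ from Lemma~\ref{lem:cube}.

\emph{Step 1: the upper layers.} Put $Z'_j=Z_j\cup\Omega$ for $j\ge h+k$, so that $Z'_{h+k}=\Omega$. We assign values to every gate $(j,i)$ with $j\ge h'$. If $i\notin Z'_j$, assign $*$. Otherwise the restriction of $s$ to the gate lies in $\mathsf F_{Z_{j-1}}$; it is empty if $i\in\Omega$. The structure $\cJ_{Z'_{j-1}}$ has at most $k$ constraints, all belonging to $\cJ_{Z_{j-1}}$. As $k+qk\le K$, the restriction of $s$ extends within $\mathsf F_{Z_{j-1}}$ to their elements. Giving the other elements arbitrary values in $S$ yields a homomorphism $\cJ_{Z'_{j-1}}\to\cS$, which we assign to the gate.

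\emph{Step 2: the lower layers.} For $h\le j\le h+k$, a \emph{branch ending at $j$} is a sequence $\beta=(I_{h+k},\dots,I_j)$ of nonempty subsets of $\Omega$ with $I_{h+k}=\Omega$. Set $I_{j'}=\emptyset$ for all $j'<j$. Define a total map $a_\beta:X\to S\cup\{*\}$ as follows. On the upper layers it is the assignment of Step 1. On a gate $(j',i)$ with $j'\le h+k$, it is $\sigma_{I_{j'-1}}$ if $i\in I_{j'}$, and $*$ otherwise.

Every $a_\beta$ extends $s$, since entries of $\bar p$ below layer $h'$ receive $*$ from both maps. The sets $Z'_{j'}$ and $I_{j'}$ together form a pattern of height $h$, which shows that
\begin{equation}\label{eq:good}
a_\beta|_Y\in\mathsf P_h\quad\text{if $\beta$ ends at $j$, $|Y|\le k$, and $Y$ avoids layer $j$.}
\end{equation}

\emph{Step 3: cancellation.} Let $F$ be a function from total maps $X\to S\cup\{*\}$ to $B$. Define $F[\beta]=F(a_\beta)$ if $\beta$ ends at $h$, and otherwise
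\[F[\beta]=c\big((F[\beta,I])_{\emptyset\ne I\subseteq\Omega}\big),\]
where $\beta,I$ is the branch $\beta$ followed by $I$. Suppose $F(a)$ depends only on $a|_Y$, where $|Y|\le k$. We show that
\begin{equation}\label{eq:cancel}
F[\beta]=F(a_\beta)\quad\text{if $\beta$ ends at $j$ and $Y$ avoids the gates $(j,i)$, $i\in I_j$.}
\end{equation}
Use induction on $j$; the case $j=h$ is the definition. For $j>h$, let $M$ be the set of $i\in\Omega$ such that $Y$ meets the gate $(j-1,i)$. Put $x_I=F[\beta,I]$ for $I\ne\emptyset$, and $x_\emptyset=F(a_\beta)$.

The choice of $I_{j-1}$ affects an assignment in only two places. It affects the gates $(j,i)$ with $i\in I_j$, which $Y$ avoids. It also affects each gate $(j-1,i)$, through whether $i\in I_{j-1}$. So $x_I=x_{I'}$ for nonempty $I,I'$ with $I\cap M=I'\cap M$. If $I\ne\emptyset$ and $I\cap M=\emptyset$, the induction hypothesis gives $x_I=F(a_{\beta,I})=F(a_\beta)=x_\emptyset$. Thus $x$ is $M$-determined, and Lemma~\ref{lem:cube} gives (\ref{eq:cancel}).

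\emph{Step 4: the homomorphism.} For an element $(\tau,\bar x)$ of $\cX_{\bar p}$, put $F_{\tau,\bar x}(a)=g(\tau,a(\bar x))$ and $g'(\tau,\bar x)=F_{\tau,\bar x}[(\Omega)]$. Consider a tuple $((\tau_i,\bar x_i))_i$ in a relation $R$ of $\cX_{\bar p}$. Let $Y$ be the set of entries of $\bar p$ and of the $\bar x_i$. Then $|Y|\le k$, so $Y$ avoids some layer $j$ with $h\le j\le h+k$.

Let $\beta$ be any branch ending at $j$. By (\ref{eq:good}) and the hypothesis of the claim, $((\tau_i,a_\beta(\bar x_i)))_i$ lies in the relation $R$ of $\cS^*_{s(\bar p)}$. Applying $g$ and (\ref{eq:cancel}), we get $(F_{\tau_i,\bar x_i}[\beta])_i\in R^{\cB}$. The tuple $(g'(\tau_i,\bar x_i))_i$ is obtained from these tuples by repeated coordinatewise application of $c$. So it lies in $R^{\cB}$, and $g'$ is a homomorphism. \qed

By Claims~\ref{cl:datalog} and~\ref{cl:test}, the family $\mathsf P_{1+\rho(k+1)}$ respects everything computed with at most $\rho$ rounds. In particular $\mathsf P_\Delta$, which contains the empty map, respects the nullary relation for rejection. This proves Lemma~\ref{lem:lower}. \qed

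\subsection{Returning to $A$ and to digraphs}

A \emph{gadget replacement} $\Gamma$ replaces each element of a structure by a fixed number of elements. It then attaches a fresh copy of a fixed structure for each element and for each tuple of each relation. Size grows by at most a constant factor.

\begin{lemma}\label{lem:gadget}
Fix $\Gamma$. For every $(k,d,r)$-program $\Pi$ there is an $(O(k),d,r)$-program that accepts $\cX$ exactly when $\Pi$ accepts $\Gamma(\cX)$.
\end{lemma}

\pf Let $q$ bound the arities of $\cX$. Name each element of $\Gamma(\cX)$ by a tag and by the element or tuple of $\cX$ that produced it, padded to length $q$ by repeating its last entry. The set of names and the relations of $\Gamma(\cX)$ are definable by fixed Datalog rules. In $\Pi$, replace each variable by $q$ variables and each relation by one copy for every sequence of tags. In every rule, require all variables to be names. The structures built by the tests acquire only isolated extra elements, which do not affect the answers. \qed

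\paragraph{Proof of Theorem \ref{thm:main}(b)}
Take $\cS$ from Lemma~\ref{lem:free}. Theorem~\ref{thm:bw} supplies the structure $\cJ$ of Lemma~\ref{lem:lower} for all $k$ and $d$, independently of $r$. So every $(k,d,r)$-program for $\CSP(\cS^*)$ either accepts $\cX$ or rejects $\cS^*$, and both answers are wrong.

The universe of $\cS^*$ is a subset of some $A^m$. Regard it as an $m$-ary relation on $A$, and regard each $j$-ary relation of $\cS^*$ as a $jm$-ary relation on $A$. These relations form a structure $\cH$ with polymorphism $\phi$. Replacing each element by $m$ elements is a gadget replacement that reduces $\CSP(\cS^*)$ to $\CSP(\cH)$. Lemma~\ref{lem:gadget} finishes the proof. \qed

\paragraph{Proof of Theorem \ref{thm:three}}
We have $\cW=\cS^*$, where $\cS$ consists of the two ternary equations over $\mathbb Z_2$. Willard's operation returns $*$ only on $(*,*,*)$. It preserves each equation with the tuple $(*,*,*)$ added, since it either adds three solutions or returns one of the three given tuples. As in Lemma~\ref{lem:free}, it is a polymorphism of $\cW$.

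Tseitin contradictions on $3$-regular expanders are instances of size $O(K)$ with a $K$-strategy but no homomorphism to $\cS$ (see \cite{ABD} and \cite[Section 4]{LP}). Lemma~\ref{lem:lower} with $N=O(dk)$ gives the bound for $\cW$.

Let $R$ be the Cartesian product of the four relations of $\cW$. Bul\'in, Deli\'c, Jackson and Niven \cite[Section 3 and Theorem 5.1]{BDJN} construct a digraph $H$ with $A\cup R\subseteq V(H)$ that inherits a ternary weak NU polymorphism from $(A;R)$. For each coordinate $i$ they give an oriented path $Q_i$ whose homomorphisms to $H$ send its two ends to exactly the pairs $(a,\rho)\in A\times R$ with $\rho_i=a$. Paths $Q_i$ joined at their second ends therefore define every projection of $R$, including $A$ and the relations of $\cW$. This is a gadget replacement that reduces $\CSP(\cW)$ to $\mathrm{HOM}(H)$, and Lemma~\ref{lem:gadget} applies. \qed

\end{document}
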